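\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{alg}{Algorithm}
\newtheorem*{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dfem}{\textsf{DualFEM}}
\newcommand{\bdq}{\textsf{BoostDQ}}
\newcommand{\fem}{\textsf{FEM}}
\newcommand{\sfem}{\textsf{sepFEM}}
\newcommand{\dq}{\textsf{DualQuery}}
\newcommand{\dqrs}{\textsf{DQRS}}
\newcommand{\mwem}{\textsf{MWEM}}

\title{Synthetic Data with Pure Privacy, Optimal Error,\\ and an Optimal Number of Oracle Calls}
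\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the error and the number of oracle calls needed to release differentially private synthetic data with the help of an optimization oracle. For $k$ statistical queries on $n$ records from $\{0,1\}^d$, we give an algorithm with maximum error $\alpha=O(\sqrt{d\log k/(\eps n)})$ under \emph{pure} $\eps$-differential privacy. It calls the oracle $O(\log k/\alpha^2)$ times, once per synthetic record, and it is private whatever the oracle returns. Both bounds are optimal up to constant factors. The same algorithm attains the optimal error under $(\eps,\delta)$-differential privacy. For marginals of constant order it uses the oracle of the \fem{} algorithm of Vietri et al. For arbitrary queries it adds $O(d)$ parity terms to the objective, and a second algorithm avoids these terms at the cost of a factor $\log^{1/4}k$ in the error. Our lower bound on the number of calls holds for every oracle that returns one record per call, even if the algorithm only has to output numerical answers.
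\end{abstract}

\section{Introduction}

An agency that holds sensitive records often has to publish many statistics about them. In the standard formulation, a dataset $D$ consists of $n$ records from $\cX=\{0,1\}^d$. A workload $\cQ$ consists of $k$ predicates $q:\cX\to[0,1]$, and $q(D)$ is the average of $q$ over the records. The task is to output, under differential privacy \cite{DMNS06}, a \emph{synthetic dataset} $\widehat D$ with $|q(D)-q(\widehat D)|\le\alpha$ for every $q\in\cQ$.

If computation is free, the best possible error is known. Under $(\eps,\delta)$-differential privacy it is attained by private multiplicative weights and its variant \mwem{} \cite{HR10,HLM12,BUV18,LT25}. Under pure privacy ($\delta=0$), the error of the classical algorithms decays as $n^{-1/3}$ \cite{BLR08,HLM12}. Nikolov and Ullman \cite{NU21} asked whether the lower bound $\sqrt{d\log k/(\eps n)}$ of Hardt \cite{Har11} can be attained, and Fitzsimons \cite{Fit26} recently showed that it can. None of these mechanisms runs in time polynomial in $d$, and under cryptographic assumptions no general mechanism does \cite{UV11,Ull16}.

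\emph{Oracle-efficient} algorithms confine the hard part of the computation to an optimization problem that can be handed to an integer program solver. Vietri, Tian, Bun, Steinke and Wu \cite{VTBSW20}, building on \dq{} \cite{GGHRW14}, gave three such algorithms that stay private even if the solver fails. None has the error guarantee of \mwem{}. The two whose error decays as $n^{-1/2}$, \fem{} and \sfem{}, make many more oracle calls than the third, \dqrs{}, which led those authors to describe a tradeoff among privacy, utility and computation. All three rates also require $\delta>0$. We ask whether any of these costs is necessary.

\paragraph{Overview of our results.}
Our main algorithm, \dfem{}, avoids all of them. It is $\eps$-differentially private for every behavior of the solver. With a correct solver its error is
\[
\alpha=O\left(\sqrt{\frac{d\log k}{\eps n}}\right),
\]
and it makes $O(\log k/\alpha^2)$ calls, each involving $O(d/\alpha^2)$ queries. These are the number and the size of the calls made by \dq{}. When $\delta>0$ is allowed, the error is $O\big((d\log(1/\delta))^{1/4}\sqrt{\log k/(\eps n)}\big)$, which is the optimal rate of \mwem{}. The algorithm has three parts.

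\begin{enumerate}
\item \emph{Two time scales.} In the query release game, the data player needs about $d/\alpha^2$ updates and the query player about $\log k/\alpha^2$. Earlier oracle-efficient algorithms let one player learn while the other best-responds to a large sample, so the two numbers multiply. The product counts oracle calls in \fem{} and private selections in \dq{}. We let both players learn, each at its own speed, and call the oracle only when the slower player needs a record.

\item \emph{A better perturbation.} The data player uses follow-the-perturbed-leader (FTPL). Its regret has the optimal dependence on $d$ if each query reads few coordinates. The same holds for every workload if the noise is applied to an error-correcting encoding of the record.

\item \emph{Fake records.} With small probability we add to the dataset a few uniformly random records with large positive or negative weights. This turns $\rho$-zero-concentrated privacy into pure privacy with $\eps=O(\sqrt{\rho d})$ for the mechanisms we use. It needs no oracle, and its expected running time is polynomial.
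\end{enumerate}

For arbitrary workloads the encoding puts $O(d)$ parity terms into the objective. Our second algorithm, \bdq{}, optimizes only weighted sums of workload queries. It has the same privacy guarantee and the same order of oracle calls, and its error bound is larger by a factor $\log^{1/4}k$.

Finally, we prove that $\Omega(\log k/\alpha^2)$ calls are necessary for large workloads given as black boxes. This holds even with $\delta>0$, a trusted oracle, and numerical answers in place of synthetic data. Table~\ref{tab} compares the guarantees.

\begin{table}[t]
\centering
\caption{Sample size and oracle call comparison}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Algorithm & Privacy & $\eps n$ for error $\alpha$ & Oracle calls\\
\midrule
\mwem{} \cite{HLM12} & $\delta>0$ & $d^{1/2}\log k/\alpha^2$ & not oracle-based\\
\dq{} \cite{GGHRW14} & $\delta>0$ & $d^{1/2}\log^{3/2}k/\alpha^3$ & $\log k/\alpha^2$\\
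\dqrs{} \cite{VTBSW20} & $\delta>0$ & $d^{1/2}\log^{3/2}k/\alpha^{5/2}$ & $\log k/\alpha^2$\\
\fem{} \cite{VTBSW20} & $\delta>0$ & $d^{3/2}\log k/\alpha^2$ & $d^3\log k/\alpha^4$\\
\sfem{} \cite{VTBSW20} & $\delta>0$ & $d^{5/4}\log k/\alpha^2$ & $d^{5/2}\log k/\alpha^4$\\
\dfem{} (this paper) & $\delta>0$ & $d^{1/2}\log k/\alpha^2$ & $\log k/\alpha^2$\\
\midrule
\mwem{} \cite{HLM12} & pure & $d\log k/\alpha^3$ & not oracle-based\\
Fitzsimons \cite{Fit26} & pure & $d\log k/\alpha^2$ & not oracle-based\\
\bdq{} (this paper) & pure & $d\log^{3/2}k/\alpha^2$ & $\log k/\alpha^2$\\
\dfem{} (this paper) & pure & $d\log k/\alpha^2$ & $\log k/\alpha^2$\\
Lower bounds & pure & $d\log k/\alpha^2$ \cite{Har11} & $\log k/\alpha^2$ (this paper)\\
\bottomrule
\end{tabular}

\medskip
\parbox{0.9\linewidth}{\small Constants and the dependence on $\delta$ are omitted, as are lower-order logarithms in earlier work. The \sfem{} row assumes a separator set of size $O(d)$. The \dfem{} rows use parity terms unless each query reads $O(1)$ coordinates.}
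\end{table}

\subsection{Additional related work}

The game formulation is from \cite{HRU13,GGHRW14}, and oracle-efficient privacy was formalized by Neel, Roth and Wu \cite{NRW19}. Solving a game with two learners that sample their actions goes back to Grigoriadis and Khachiyan \cite{GK95}. Gonz\'alez, Guzm\'an and Paquette \cite{GGP24} gave private versions of that method, with an application to synthetic data in which a distribution over $\cX$ is maintained explicitly. We separate the two time scales with the usual online-to-batch conversion \cite{CCG04}.

Our FTPL analysis is the noise-shifting argument of \cite{KV05,SKS16,NRW19}. That well-separated feature vectors make FTPL more stable is known from \cite{DHLSSV17,WHMA22,BS25}. A solver that accepts parity constraints can also sample approximately \cite{JVV86}, and so can simulate \mwem{} with polynomially many calls per sample. With such a solver, what is new for $\delta>0$ is therefore the optimal number of calls.

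For pure privacy the closest works are those of Fitzsimons \cite{Fit26}, who replaces the law of a multiplicative weights transcript by a privacy envelope, and Zou \cite{Zou26}, who smooths the input with Laplace noise. Our fake records are also Laplace noise on the input, in discrete form, and we claim no priority for that idea. We prove the version that we need, in which the noise is sparse and the solver is arbitrary. Lin et al.\ \cite{LWMW25} remove $\delta$ by perturbing the output, at a cost that depends on the output space. Nikolov \cite{Nik23} obtains the square-root rate for average error. Ghazi et al.\ \cite{GGKKKM26} give efficient algorithms for workloads of bounded treewidth, with rate $n^{-1/3}$ for pure privacy when $n$ is small. We know of no earlier oracle-efficient algorithm for general workloads that attains the square-root rate for maximum error with $\delta=0$.

Apart from its fake records, \bdq{} is an instance of boosting for queries \cite{DRV10} with a projection-type base learner, as in Dwork, Nikolov and Talwar \cite{DNT15}. Our lower bound combines the composition of reconstruction and fingerprinting from Bun, Ullman and Vadhan \cite{BUV18} with a count of the oracle's possible answers.

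\section{Preliminaries}

Throughout, $\eps,\alpha\in(0,1]$, $\delta\in[0,1/3]$ and $\beta\in(0,1/2)$. We take $\cQ$ to be closed under the negation $q\mapsto1-q$, so $k\ge2$. We write
\[
L=\ln(4k/\beta),\qquad d_\delta=\min\{d,\ln(1/\delta)\},
\]
with $d_0=d$. In the upper bounds we assume $L\le d$, since otherwise $\cX$ can be enumerated in time polynomial in $k/\beta$. Running times refer to exact real arithmetic and exact sampling.

\begin{definition}[Differential Privacy]
A mechanism $\cM$ is $(\eps,\delta)$-DP if $\Pr[\cM(D)\in\cE]\le e^\eps\Pr[\cM(D')\in\cE]+\delta$ for all events $\cE$ and all $D,D'\in\cX^n$ that differ in one record. It is $\eps$-DP if this holds with $\delta=0$.
\end{definition}

\begin{lemma}[Zero-concentrated privacy \cite{BS16}]\label{lem:zcdp}
An adaptive composition of $S$ steps, each $\eps_0$-DP, is $\rho$-zCDP for $\rho=S\eps_0^2/2$. A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for every $\delta>0$.
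\end{lemma}

We identify $D$ with its histogram $h\in\R^\cX$ and set $q(h)=\frac1n\sum_xh_xq(x)$. This makes sense for every real vector $h$, with $n$ a fixed public number.

\begin{definition}[Linear Optimization Oracle]
Fix an injective encoding $\psi:\cX\to\{\pm1\}^M$. Given $\theta\in\R^\cQ$ and $\sigma\in\R^M$, the oracle returns an element of
\[
\argmax_{x\in\cX}\Big\{\sum_{q}\theta_q\,q(x)+\langle\sigma,\psi(x)\rangle\Big\}.
\]
\end{definition}

A \emph{solver} is any procedure used in place of the oracle. It sees only the calls made to it. It may be randomized, keep state, return wrong records or never return. An algorithm is private \emph{for every solver} if its whole transcript, including the calls and their answers, is private for each such procedure.

\begin{definition}[Separating Encoding]
For $\omega\ge1$, the encoding $\psi$ is \emph{$\omega$-separating} for $\cQ$ if every $q\in\cQ$ has a nonempty set $I\subseteq[M]$ such that $q(x)$ is determined by the pattern $\psi(x)_I$, and any two distinct patterns $\psi(x)_I,\psi(x')_I$ differ in at least $|I|/\omega$ positions.
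\end{definition}

We use two encodings.
\begin{itemize}
\item The \emph{identity encoding} $\psi(x)=2x-1$ gives the oracle used by \fem{}. It has $M=d$. It is $w$-separating when each query reads at most $w$ coordinates, as $w$-way marginals do.
\item A \emph{code encoding} is a binary linear code of constant rate and constant relative distance, such as a Justesen code \cite{Jus72}, written with $\pm1$ symbols. It has $M=O(d)$. Taking $I=[M]$ shows that it is $O(1)$-separating for every workload.
\end{itemize}
Each coordinate of a code encoding is a parity, which costs one equation and two variables in an integer program. The oracle defined in \cite{VTBSW20} accepts linear threshold predicates. Its real-weighted form covers parities, because $(-1)^u=1+2\sum_{j=1}^d(-1)^j\mathbf 1[u\ge j]$ for $u\in\{0,\dots,d\}$.

\section{Query Release Game}

A data player picks $x\in\cX$, a query player picks $q\in\cQ$, and the query player receives
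\[
A(x,q)=q(D)-q(x)\in[-1,1].
\]
A distribution in place of a record or a query denotes an expectation. Closure under negation means that the error of $\widehat D=(x_1,\dots,x_T)$ equals $\max_q\frac1T\sum_tA(x_t,q)$.

\subsection{No-Regret Dynamics}

The query player uses multiplicative weights.

\begin{lemma}[{Query Player's Regret \cite[Theorem 2.2]{CL06}}]\label{lem:mw}
Let $u_1,\dots,u_T:\cQ\to[-1,1]$, let $\eta=\sqrt{2\ln k/T}$, and let $\mu_t(q)\propto\exp(\eta\sum_{\tau<t}u_\tau(q))$. Then
\[
\max_q\frac1T\sum_tu_t(q)\le\frac1T\sum_tu_t(\mu_t)+\sqrt{\frac{2\ln k}{T}}.
\]
\end{lemma}

The data player uses FTPL. Given queries $q_1,\dots,q_S$, set $\lambda=\sqrt{\omega S/(2M)}$ and let $\nu_j$ be the law of
\begin{equation}\label{eq:ftpl}
\argmax_{x\in\cX}\Big\{\sum_{i<j}q_i(x)+\langle\sigma,\psi(x)\rangle\Big\},\qquad\sigma\sim\mathrm{Lap}(\lambda)^M.
\end{equation}
The maximizer is almost surely unique because $\psi$ is injective.

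\begin{lemma}[Data Player's Regret]\label{lem:ftpl}
If $\psi$ is $\omega$-separating, then every sequence $q_1,\dots,q_S\in\cQ$ satisfies
\[
\sum_jq_j(\nu_j)\ge\max_x\sum_jq_j(x)-\sqrt{2\omega MS}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:dfem}. Note that updating $\nu_j$ only means appending a query to a list. The oracle is needed only to draw from it.

\section{Pure Privacy from Fake Records}\label{sec:pure}

We consider mechanisms that are defined on all $h\in\R^\cX$. Let $e_x$ be the unit vector of the record $x$, and let $\partial_x$ denote differentiation with respect to $h_x$.

A function $F:\R\to[0,\infty)$ is log-convex if $F(pa+(1-p)b)\le F(a)^pF(b)^{1-p}$ for all $a,b$ and $p\in(0,1)$. Such a function is either identically zero or everywhere positive. Products of log-convex functions are log-convex. By H\"older's inequality, so are sums and integrals.

\begin{definition}[Curvature]
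A mechanism $\cM$ has \emph{curvature at most $\kappa$} if $t\mapsto e^{\kappa t^2/2}\Pr[\cM(h+te_x)\in\cE]$ is log-convex for every $h$, $x$ and event $\cE$.
\end{definition}

\begin{lemma}[Composition]\label{lem:comp}
Suppose that an algorithm uses $h$ only through a finite sequence of random draws. Suppose that for every history the $j$th draw has a positive density $p_h$ with $\partial_x^2\ln p_h(o)\ge-\kappa_j$ for all $h$, $x$ and outcomes $o$, where $\kappa_j\ge0$. Then for every solver the transcript has curvature at most $\sum_j\kappa_j$.
\end{lemma}
\begin{proof}
Fix all other randomness, including the solver's. The transcript is then a function of the draws, and their joint density is the product of the conditional densities. Along the line $h+te_x$, the $j$th factor times $e^{\kappa_jt^2/2}$ is log-convex. If the run stops before draw $j$, only the log-convex factor $e^{\kappa_jt^2/2}$ remains. Multiply the factors, and integrate over the event and over the fixed randomness.
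\end{proof}

We need two kinds of draws. If a query is selected with probability $p_h(q)\propto\exp(\Psi_q(h))$, then
\begin{equation}\label{eq:em}
\partial_x^2\ln p_h(q)=\partial_x^2\Psi_q-\E_{q'\sim p_h}\big[\partial_x^2\Psi_{q'}\big]-\mathrm{Var}_{q'\sim p_h}\big[\partial_x\Psi_{q'}\big].
\end{equation}
If $q(h)$ is released with Gaussian noise of standard deviation $\alpha_0$, then $\partial_x^2\ln p_h\ge-1/(\alpha_0n)^2$.

\begin{theorem}[Fake Records]\label{thm:fake}
Let $\cM$ have curvature at most $\kappa>0$. Set $c=\ln(4|\cX|/\beta)$ and $\gamma=\sqrt{2c/\kappa}$. Let $Z\in\mathbb Z^\cX$ have independent coordinates with $\Pr[Z_x=z]\propto e^{-c|z|}$. Then $h\mapsto\cM(h+\gamma Z)$, with $Z$ kept secret, is $\sqrt{8c\kappa}$-DP. Moreover, the expected number of nonzero coordinates of $Z$ is at most $\beta/2$.
\end{theorem}
\begin{proof}
Fix $h$, $x$ and $\cE$, and let $F(t)=\Pr[\cM(h+te_x+\gamma Z)\in\cE]$. Averaging over $Z$ shows that $e^{\kappa t^2/2}F(t)$ is log-convex. Suppose that $F$ is not identically zero, and put $f=\ln F$.

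Shifting $t$ by $\pm\gamma$ has the same effect as shifting $Z_x$ by $\pm1$. This changes the probability of each value of $Z$ by a factor of at most $e^c$. Hence $f(t\pm\gamma)-f(t)\le c$ for all $t$.

The function $u\mapsto f(t\pm u)+\kappa u^2/2$ is convex, so its difference quotients at $0$ are nondecreasing. For $0<u\le\gamma$ this gives
\[
\frac{f(t\pm u)-f(t)}{u}\le\frac{f(t\pm\gamma)-f(t)+\kappa\gamma^2/2}{\gamma}\le\frac c\gamma+\frac{\kappa\gamma}2=\sqrt{2c\kappa}.
\]
Thus $f$ is $\sqrt{2c\kappa}$-Lipschitz on $\R$, and $F(\pm1)\le e^{\sqrt{2c\kappa}}F(0)$. The last inequality also holds if $F$ is identically zero. Replacing one record changes two coordinates of $h$ by one each, which proves privacy.

Finally, $\Pr[Z_x\ne0]=2e^{-c}/(1+e^{-c})\le\beta/(2|\cX|)$.
\end{proof}

Under our assumption $L\le d$ we have $c\le2d$, so the privacy parameter is at most $4\sqrt{d\kappa}$. To sample $Z$, draw the binomial number of its nonzero coordinates, then their uniformly random positions, then their values. This takes expected time polynomial in $d$. With probability at least $1-\beta/2$ we have $Z=0$, so accuracy only has to be proved for the unperturbed dataset.

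\begin{remark}
By \eqref{eq:em}, the algorithms \fem{}, \sfem{} and \dq{} have curvature $O(\rho)$ when calibrated to $\rho$-zCDP by composition. With fake records they become $O(\sqrt{\rho d})$-DP.
\end{remark}

\section{\dfem{}: One Oracle Call per Synthetic Record}\label{sec:dfem}

In each round the query player draws a batch of $s$ queries from its private distribution, and the data player learns from them one at a time. We then draw a single record from the data player's strategy at a uniformly random moment within the batch. The random moment prevents the record from overfitting the batch. This is why a batch of about $d/\log k$ queries suffices, whereas \dq{} needs $d/\alpha^2$. No sampled query is ever discarded, which can be seen as the extreme form of the sample reuse in \dqrs{}.

\begin{alg}[\dfem{}]
The input is a histogram $h$, a workload $\cQ$ and an $\omega$-separating encoding $\psi$ of length $M$. Set
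\[
T=\lceil50L/\alpha^2\rceil,\quad s=\lceil\omega M/L\rceil,\quad S=sT,\quad\eta=\sqrt{2\ln k/T},\quad\kappa=\frac{ST\ln k}{2n^2}.
\]
\begin{enumerate}
\item Draw $Z$ as in Theorem~\ref{thm:fake} and put $\tilde h=h+\gamma Z$.
\item For $t=1,\dots,T$, with $B_t=\{(t-1)s+1,\dots,ts\}$:
\begin{enumerate}
\item \textbf{Query player.} Draw $q_j$ for $j\in B_t$ independently from
\[
\mu_t(q)\propto\exp\Big(\eta\sum_{\tau<t}\big(q(\tilde h)-q(x_\tau)\big)\Big).
\]
\item \textbf{Data player.} Choose $j\in B_t$ uniformly. Obtain $x_t$ by one oracle call on \eqref{eq:ftpl}, with fresh noise $\sigma$.
\end{enumerate}
\item Output $\widehat D=(x_1,\dots,x_T)$.
\end{enumerate}
\end{alg}

Outside the oracle, the expected running time is polynomial in $n$, $d$, $k$, $\omega M$ and $1/\alpha$, counting the evaluation of a predicate as one step.

\begin{theorem}[Privacy]\label{thm:priv}
If $n\ge450\sqrt{\omega Md_\delta}\,L/(\eps\alpha^2)$, then \dfem{} is $(\eps,\delta)$-DP for every solver.
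\end{theorem}
\begin{proof}
Since $\omega M\ge d\ge L$, we have $s\le2\omega M/L$. Also $T\le51L/\alpha^2$. Therefore
\[
\sqrt\kappa\le\frac{51\sqrt{\omega M}\,L}{\alpha^2n}\le\frac{51}{450}\cdot\frac{\eps}{\sqrt{d_\delta}}.
\]
Step 2 uses $\tilde h$ only in the $S$ query draws. Each exponent is affine in $\tilde h$, with partial derivatives in $[0,\eta T/n]$. By \eqref{eq:em} and Lemma~\ref{lem:comp}, the curvature is at most $S(\eta T/n)^2/4=\kappa$. If $d_\delta=d$, Theorem~\ref{thm:fake} gives pure privacy with parameter $4\sqrt{d\kappa}\le\eps$.

Otherwise $d_\delta=\ln(1/\delta)\ge1$. For fixed $Z$, each draw is $(2\eta T/n)$-DP, so the transcript is $\rho$-zCDP with $\rho=8\kappa$. As $\sqrt{\rho d_\delta}\le\eps/3$, Lemma~\ref{lem:zcdp} gives $(\eps,\delta)$-DP. Averaging over $Z$ preserves this guarantee.
\end{proof}

\begin{theorem}[Accuracy]\label{thm:acc}
With a correct oracle, \dfem{} has error at most $\alpha$ with probability at least $1-\beta$.
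\end{theorem}

The proof is in Appendix~\ref{app:dfem}. Substituting $\omega M=O(d)$ gives our main result.

\begin{corollary}[Main Result]\label{cor:main}
Run \dfem{} with a code encoding on any workload, or with the identity encoding on a workload whose queries each read $O(1)$ coordinates. For a suitable
\[
\alpha=O\left(\frac{(d\cdot d_\delta)^{1/4}\log^{1/2}(k/\beta)}{(\eps n)^{1/2}}\right),
\]
provided that $\alpha\le1$, it is $(\eps,\delta)$-DP for every solver and makes $O(\log(k/\beta)/\alpha^2)$ oracle calls. With a correct oracle its error is at most $\alpha$ with probability at least $1-\beta$. In particular, for $\delta=0$ the error is $O\big(\sqrt{d\log(k/\beta)/(\eps n)}\big)$.
\end{corollary}

\begin{remark}
The analysis uses nothing about $\nu_j$ except its regret bound. Multiplicative weights over $\cX$ satisfies that bound with $\omega M=d$. Ghazi et al.\ \cite{GGKKKM26} sample from these distributions in polynomial time when the queries are given as ordered binary decision diagrams and their incidence graph has bounded treewidth. For such workloads we obtain the error of Corollary~\ref{cor:main} in expected polynomial time with no oracle.
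\end{remark}

\section{\bdq{}: Optimizing over the Workload Alone}\label{sec:bdq}

A special-purpose solver may handle weighted sums of workload queries and nothing else. Our second algorithm sets $\sigma=0$ in every call. In each round it fits a small synthetic dataset to a sample of queries, and then raises the weight of the queries that this dataset answers badly. To keep the curvature bounded, we measure error with the smooth function $\phi(u)=u^2/(1+u^2)$. It satisfies $0\le\phi\le1$, $|\phi'|\le1$ and $|\phi''|\le2$.

\begin{alg}[\bdq{}]
Set $\alpha_1=\alpha/3$, $\alpha_0=\alpha_1/50$, $R=\lceil7\ln k\rceil$, $T_0=\lceil\alpha_0^{-2}\rceil$, $T=\lceil18\ln k/\alpha^2\rceil$, and
\[
s=\big\lceil313\big(dT_0+\ln(4R/\beta)\big)\big\rceil,\qquad\kappa=\frac{Rs\,(R^2+4R+2500)}{(\alpha_1n)^2}.
\]
\begin{enumerate}
\item Draw $Z$ as in Theorem~\ref{thm:fake} and put $\tilde h=h+\gamma Z$.
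\item For $r=1,\dots,R$:
\begin{enumerate}
\item Draw $q_1,\dots,q_s$ independently from $\mu_r(q)\propto\exp\big(\sum_{\tau<r}\phi\big((q(\tilde h)-q(\widehat D_\tau))/\alpha_1\big)\big)$.
\item Let $a_i$ be $q_i(\tilde h)+\mathcal N(0,\alpha_0^2)$, clipped to $[0,1]$.
\item For $t=1,\dots,T_0$, ask the oracle for $x_t\in\argmax_x\sum_iq_i(x)\sum_{\tau<t}(a_i-q_i(x_\tau))$. Put $\widehat D_r=(x_1,\dots,x_{T_0})$.
\end{enumerate}
\item Let $\bar a_q$ be a median of $q(\widehat D_1),\dots,q(\widehat D_R)$.
\item Run the learner of Lemma~\ref{lem:mw} for $T$ rounds with $u_t(q)=\bar a_q-q(x'_t)$. Here $x'_t$ is the oracle's maximizer of $\E_q[q(x)]$ under the learner's current distribution. Output $(x'_1,\dots,x'_T)$.
\end{enumerate}
\end{alg}

\begin{theorem}\label{thm:bdq}
There is a constant $C$ such that if $n\ge Cd\ln^{3/2}k/(\eps\alpha^2)$, then \bdq{} is $\eps$-DP for every solver. It makes $O(\log k/\alpha^2)$ oracle calls, all with $\sigma=0$. With a correct oracle its error is at most $\alpha$ with probability at least $1-\beta$.
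\end{theorem}

The proof is in Appendix~\ref{app:bdq}.

\section{Lower Bounds}\label{sec:lower}

To count oracle calls we must prevent the algorithm from solving the optimization problems itself, so we give it the workload as a black box. An \emph{evaluation} returns $(q(x))_{q\in\cQ}$ for a record $x$ of the algorithm's choice. An \emph{oracle} may now be any fixed function that maps the workload and a call to a single record. Calls are arbitrary and may contain the raw dataset. Only the final output has to be private, and only with this one oracle.

\begin{theorem}\label{thm:lower}
There is a constant $C$ for which the following holds. Let $\alpha\le1/C$, $\alpha^{-2}\ln k\le n\le2^{d/C}$ and $k\ge(nd)^C$. Suppose that for every workload of $k$ Boolean queries and every dataset of size $n$, an algorithm $\cA$ outputs answers with maximum error at most $\alpha$ with probability at least $2/3$.
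\begin{enumerate}
\item[(a)] If $\cA$ is $\eps$-DP, then $n\ge d\ln k/(C\eps\alpha^2)$.
\item[(b)] If $\cA$ is $(\eps,\frac1{10n})$-DP and makes at most $2^{d/C}$ evaluations and $T$ oracle calls, then $T\ge\ln k/(C\alpha^2)$.
\end{enumerate}
\end{theorem}

Part (a) is the known packing bound \cite{Har11}. We include it because it follows quickly from the construction for part (b). Together they show that both guarantees of Corollary~\ref{cor:main} for pure privacy are optimal up to constants in this regime. For $\delta>0$ the matching error bound is due to Lyu and Talwar \cite{LT25}.

For part (b) we split the data into $\Theta(\log k/\alpha^2)$ groups and give each its own fingerprinting code. To answer privately for a group, the algorithm must find a record of that group outside the dataset. Such records are so rare that the $d$ bits of an oracle answer locate only a constant number of them on average. The proof is in Appendix~\ref{app:lower}.

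\section{Conclusion and Future Work}

A single algorithm can have the minimax error, the fewest possible oracle calls up to constants, and pure privacy that does not depend on the solver. For arbitrary workloads we reach the exact rate only with parity terms in the objective. Without them our error bound is larger by a factor $\log^{1/4}k$. Both algorithms take time at least linear in $k$. We have not optimized constants or run experiments. On marginals, \dfem{} solves integer programs of the same form as \fem{}, so an empirical comparison of the two is a natural next step.

\appendix

\section{Missing Proofs for \dfem{}}\label{app:dfem}

\begin{proof}[Proof of Lemma~\ref{lem:ftpl}]
Use one noise vector $\sigma$ for all $j\le S+1$, and let $x^{(j)}(\sigma)$ be the maximizer in \eqref{eq:ftpl}. Induction on the number of terms gives the be-the-leader inequality: for every $x$,
\[
\langle\sigma,\psi(x^{(1)})\rangle+\sum_{j=1}^Sq_j(x^{(j+1)})\ge\langle\sigma,\psi(x)\rangle+\sum_{j=1}^Sq_j(x).
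\]
Take expectations, using $\E\sigma=0$ and $\E\|\sigma\|_1=\lambda M$. This gives
\[
\sum_jq_j(\nu_{j+1})\ge\max_x\sum_jq_j(x)-\lambda M.
\]

It remains to compare $q_j(\nu_j)$ with $q_j(\nu_{j+1})$. Let $I$ be the set associated with $q_j$, and fix a pattern $z\in\{\pm1\}^I$. Let $v\in\R^M$ equal $\frac{\omega}{2|I|}z$ on $I$ and zero elsewhere, so that $\|v\|_1=\omega/2$. If $x$ has pattern $z$ and $x'$ has another pattern, then
\[
\langle v,\psi(x)-\psi(x')\rangle\ge\frac{\omega}{2|I|}\cdot\frac{2|I|}{\omega}=1\ge q_j(x)-q_j(x').
\]
Suppose that $x=x^{(j+1)}(\sigma)$ is the unique maximizer and has pattern $z$. If we remove $q_j$ from the objective and add $v$ to the noise, then $x$ still strictly beats every record with another pattern. So $x^{(j)}(\sigma+v)$ has pattern $z$.

Translation by $v$ changes the Laplace density by a factor of at most $e^{\omega/(2\lambda)}$. Hence each pattern is at least $e^{-\omega/(2\lambda)}$ times as likely under $\nu_j$ as under $\nu_{j+1}$. Since $q_j$ is a $[0,1]$-valued function of the pattern,
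\[
q_j(\nu_j)\ge e^{-\omega/(2\lambda)}q_j(\nu_{j+1})\ge q_j(\nu_{j+1})-\frac{\omega}{2\lambda}.
\]
The regret is therefore at most $\lambda M+S\omega/(2\lambda)=\sqrt{2\omega MS}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
Condition on $Z=0$, which has probability at least $1-\beta/2$. Put $\bar\nu_t=\frac1s\sum_{j\in B_t}\nu_j$, and define
\[
Y_j=A(\nu_j,\mu_t)-A(\nu_j,q_j)\quad(j\in B_t),\qquad Y'_t=A(x_t,\mu_t)-A(\bar\nu_t,\mu_t).
\]
Then
\begin{equation}\label{eq:split}
\frac1T\sum_tA(x_t,\mu_t)=\frac1S\sum_jA(\nu_j,q_j)+\frac1S\sum_jY_j+\frac1T\sum_tY'_t.
\end{equation}
We bound the three terms in turn.

First, $D$ is an average of records, so $\sum_jq_j(D)\le\max_x\sum_jq_j(x)$. Lemma~\ref{lem:ftpl} holds for every sequence of queries, and $S\ge50\omega M/\alpha^2$. So the first term is at most $\sqrt{2\omega M/S}\le\alpha/5$.

Second, $\nu_j$ and $\mu_t$ are determined before $q_j\sim\mu_t$ is drawn. The $Y_j$ are thus martingale differences, each confined to an interval of length $2$ given the past. By the Azuma--Hoeffding inequality, the second term is at most $\sqrt{2L/S}\le\alpha/5$ except with probability $e^{-L}$.

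Third, given everything up to the end of batch $t$, the record $x_t$ has law $\bar\nu_t$. The $Y'_t$ are thus martingale differences in intervals of length $1$. The third term is at most $\sqrt{L/(2T)}\le\alpha/10$ except with probability $e^{-L}$.

So \eqref{eq:split} is at most $\alpha/2$ except with probability $2e^{-L}\le\beta/2$. Lemma~\ref{lem:mw} with $u_t=A(x_t,\cdot)$ now gives
\[
\max_q\frac1T\sum_tA(x_t,q)\le\frac\alpha2+\sqrt{\frac{2\ln k}T}\le\alpha.\qedhere
\]
\end{proof}

\section{Missing Proofs in Section~\ref{sec:bdq}}\label{app:bdq}

The number of oracle calls is $RT_0+T=O(\log k/\alpha^2)$.

\begin{proof}[Proof of Privacy for Theorem~\ref{thm:bdq}]
The exponent $\Psi_q$ in step 2(a) satisfies $|\partial_x\Psi_q|\le R/(\alpha_1n)$ and $|\partial_x^2\Psi_q|\le2R/(\alpha_1n)^2$. By \eqref{eq:em}, each selection contributes at most $(R^2+4R)/(\alpha_1n)^2$ to the curvature. Each Gaussian draw contributes at most $2500/(\alpha_1n)^2$, and clipping is post-processing. There are $Rs$ draws of each kind, so the curvature is at most $\kappa$ by Lemma~\ref{lem:comp}.

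Since $s=O(d/\alpha^2)$, we have $\kappa=O(d\ln^3k/(\alpha^4n^2))$. Theorem~\ref{thm:fake} gives pure privacy with parameter $4\sqrt{d\kappa}=O(d\ln^{3/2}k/(\alpha^2n))$. This is at most $\eps$ when $C$ is large enough.
\end{proof}

\begin{proof}[Proof of Accuracy for Theorem~\ref{thm:bdq}]
Condition on $Z=0$. For a dataset $D'$, write $\mathrm{loss}(D',q)=\phi((q(D)-q(D'))/\alpha_1)$.

\emph{One round.} Fix $r$ and condition on the earlier rounds. Give $\R^s$ the inner product $\frac1s\sum_iu_iv_i$. Let $y=(q_i(D))_i$ and $z_t=(q_i(x_t))_i$, and put $\xi=\|a-y\|$. Clipping only reduces $\xi$, so
\[
\Pr[\xi>2\alpha_0]\le\Pr[\chi_s^2>4s]\le(4e^{-3})^{s/2}\le\beta/(4R).
\]
Let $V_t=\sum_{\tau\le t}(a-z_\tau)$. The oracle maximizes $\langle V_t,z_{t+1}\rangle$ over all records, and $y$ is an average over records. Thus $\langle V_t,a-z_{t+1}\rangle\le\langle V_t,a-y\rangle\le\xi\|V_t\|$. Since $\|a-z_{t+1}\|\le1$,
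\[
\|V_{t+1}\|^2\le(\|V_t\|+\xi)^2+1.
\]
Induction gives $\|V_t\|\le t\xi+\sqrt t$. When $\xi\le2\alpha_0$, it follows that
\[
\Big\|y-\frac1{T_0}\sum_tz_t\Big\|\le2\xi+T_0^{-1/2}\le5\alpha_0=\alpha_1/10.
\]
As $\phi(u)\le u^2$, the average loss of $\widehat D_r$ on the sampled queries is at most $1/100$.

There are $2^{dT_0}$ datasets of size $T_0$. By Hoeffding's inequality and a union bound, none of them has expected loss under $\mu_r$ more than $1/25$ above its sample loss, except with probability $2^{dT_0}e^{-2s/625}\le\beta/(4R)$. So with probability at least $1-\beta/2$, every round has
\[
\E_{q\sim\mu_r}\mathrm{loss}(\widehat D_r,q)\le1/20.
\]

\emph{All rounds.} Consider the potential $\sum_q\exp(\sum_{\tau\le r}\mathrm{loss}(\widehat D_\tau,q))$, which starts at $k$. Since $e^u\le1+2u$ on $[0,1]$, it grows by a factor of at most $e^{1/10}$ per round. Every query therefore has total loss at most $\ln k+R/10<R/4$. An error above $\alpha_1$ incurs loss above $1/2$, so it occurs in fewer than half of the rounds. Hence $|\bar a_q-q(D)|\le\alpha_1$ for all $q$.

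\emph{The output.} In step 4, under the learner's current distribution, $\E_q[q(x'_t)]\ge\E_q[q(D)]\ge\E_q[\bar a_q]-\alpha_1$. By Lemma~\ref{lem:mw}, the output $\widehat D$ satisfies
\[
\bar a_q-q(\widehat D)\le\alpha_1+\sqrt{2\ln k/T}\le2\alpha/3
\]
for every $q$. So $q(D)-q(\widehat D)\le\alpha$, and closure under negation gives the other direction.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:lower}}\label{app:lower}

Let $b=\lfloor\frac12\log_2k\rfloor$, and let $\ell$ be the largest power of two that is at most $10^{-8}\alpha^{-2}$. Put $m=b\ell$. When $C$ is large, $\ell\ge4$, $m=\Theta(\alpha^{-2}\ln k)$ and $m\le n$. Split the $n$ individuals into $m$ groups of sizes $n_g\ge\lfloor n/m\rfloor\ge n/(2m)$.

\begin{lemma}\label{lem:signs}
There is a set $\cV\subseteq\{\pm1\}^m$ of size at most $2^b\ell^4$, with $\cV=-\cV$, such that $\max_{\xi\in\cV}\langle\xi,v\rangle\ge\|v\|_1/\sqrt{3\ell}$ for all $v\in\R^m$.
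\end{lemma}
\begin{proof}
Polynomials of degree at most three over the field with $\ell$ elements give a random $\chi\in\{\pm1\}^\ell$ with unbiased, 4-wise independent coordinates and at most $\ell^4$ values. Let $\cV$ consist of all vectors $(\pm\chi,\dots,\pm\chi)$ with $b$ blocks and arbitrary signs.

Split $v$ into blocks $v_1,\dots,v_b$. The variable $Y=\langle\chi,v_i\rangle$ has $\E Y^2=\|v_i\|_2^2$ and $\E Y^4\le3\|v_i\|_2^4$. By H\"older's inequality, $\E|Y|\ge\|v_i\|_2/\sqrt3\ge\|v_i\|_1/\sqrt{3\ell}$. So some value of $\chi$ has $\sum_i|\langle\chi,v_i\rangle|\ge\|v\|_1/\sqrt{3\ell}$. Choose the signs to match.
\end{proof}

In our workloads each record is either \emph{null} or has a \emph{type} $(g,u)\in[m]\times\{0,1\}^{k_0}$. For $j\in[k_0]$ and $\xi\in\cV$, the query $q_{j,\xi}$ equals $1$ on records of type $(g,u)$ with $u_j=1$ and $\xi_g=1$, and equals $0$ on all other records. We will have $k_0\le(nd)^{O(1)}$, with an exponent that does not depend on $C$. For large $C$ there are then at most $k$ queries, negations included, and we pad the list by repetition.

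In our datasets every individual in group $g$ holds a record of some type $(g,u)$. Call a word $W\in\{0,1\}^{k_0}$ \emph{wrong at $j$} for group $g$ if no member of the group has $u_j=W_j$.

\begin{lemma}[Decoding]\label{lem:decode}
There is a fixed map from answer vectors to words $W_1,\dots,W_m$ with the following property. If the answers have error at most $\alpha$, then $W_g$ is wrong at $j$ for at most a $1/300$ fraction of the pairs $(g,j)$.
\end{lemma}
\begin{proof}
Fix $j$. Let $nv_g$ be the number of members of group $g$ with $u_j=1$. Then $\langle\xi,v\rangle=q_{j,\xi}(D)-q_{j,-\xi}(D)$. Given answers $a$, choose $\hat v$ with $|\langle\xi,\hat v\rangle-(a_{j,\xi}-a_{j,-\xi})|\le2\alpha$ for all $\xi\in\cV$, or $\hat v=0$ if there is no such vector. If the answers are accurate, then $v$ is a valid choice, and Lemma~\ref{lem:signs} gives
\[
\|\hat v-v\|_1\le4\alpha\sqrt{3\ell}\le7\cdot10^{-4}.
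\]
Set $W_{g,j}=\mathbf 1[\hat v_g\ge n_g/(2n)]$. If this bit is wrong, then $|\hat v_g-v_g|\ge n_g/(2n)\ge1/(4m)$. That happens for at most $28\cdot10^{-4}m<m/300$ groups.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Take $k_0=\lfloor d/2\rfloor$. Since $m\le2^{d/2}$, every type can be assigned to a record. For $U\in\{0,1\}^{m\times k_0}$, let $D_U$ give each member of group $g$ the record of type $(g,U_g)$. Let $\cE_U$ be the event that the decoded matrix $W$ differs from $U$ in at most a quarter of its entries.

Lemma~\ref{lem:decode} and group privacy give $2/3\le\Pr_{D_U}[\cE_U]\le e^{\eps n}\Pr_{D_0}[\cE_U]$, where $D_0$ is any fixed dataset. By Hoeffding's inequality, the last probability averages to at most $e^{-mk_0/8}$ over a uniform $U$. So $\eps n\ge mk_0/8-1=\Omega(d\ln k/\alpha^2)$.
\end{proof}

For part (b) we use robust fingerprinting codes, in the following weak form.

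\begin{theorem}[Bun, Ullman and Vadhan \cite{BUV18}]\label{thm:fp}
For all $P\ge2$ and $\zeta\in(0,1/3)$ there is a joint distribution on $P$ codewords of length $k_0\le(P\ln(1/\zeta))^{O(1)}$ and a map $\mathrm{Trace}:\{0,1\}^{k_0}\to[P]\cup\{\bot\}$ with the following property. Let $K\subseteq[P]$, and let a randomized adversary compute a word $W$ from the codewords indexed by $K$. Call $W$ \emph{feasible} if, in all but at most a $1/75$ fraction of positions, it agrees with at least one of those codewords. Then
\[
\Pr[W\text{ is feasible and }\mathrm{Trace}(W)\notin K]\le2\zeta.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Suppose that $T\le m/12$. Put $B=2^{d/C}$, $N=30nm$ and $\zeta=2^{-dT}/(100m)$. Note that $d\ge C$, because $2\le n\le2^{d/C}$.

\emph{The instance.} For each group draw an independent code from Theorem~\ref{thm:fp}, with codewords indexed by $[n]\times[N]$. Choose distinct records $x_{i,a}$, for $(i,a)\in[n]\times[N]$, uniformly at random. If individual $i$ is in group $g$, give $x_{i,a}$ the type $(g,u)$, where $u$ is codeword $(i,a)$ of code $g$. All other records are null. This defines the workload.

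Draw independent uniform $J_1,\dots,J_n\in[N]$, and let $D=(x_{1,J_1},\dots,x_{n,J_n})$. Call a non-null record outside $D$ a \emph{spare}. Run $\cA$, decode the words $W_g$, and \emph{accuse} the indices $\mathrm{Trace}_g(W_g)$ for $g\in[m]$. We bound the probabilities of three events.

\emph{Event 1: $\cA$ evaluates more than $3T$ distinct spares.} Fix a sequence in $\cX^T$. Run $\cA$ with this sequence in place of the oracle's answers, and stop it if it exceeds $B$ evaluations or $T$ calls. Given the past of this run, each newly evaluated record outside $D$ is a spare with probability at most $nN/(2^d-n-B)\le2nN/2^d$. For large $C$ we have $2BnN/2^d\le2^{-d/3}$. So this run finds $3T+1$ spares with probability at most $2^{-(3T+1)d/3}$. The real run coincides with one of these $2^{dT}$ runs. Event 1 therefore has probability at most $2^{-d/3}\le1/100$.

\emph{Event 2: for some $g$, $\cA$ evaluates no spare of group $g$, the word $W_g$ is feasible for $K_g=\{(i,J_i):i\text{ in group }g\}$, and $\mathrm{Trace}_g(W_g)\notin K_g$.} Fix $g$, a sequence in $\cX^T$, and all randomness other than code $g$. An adversary who holds only the codewords in $K_g$ can simulate the run with that sequence, giving up if a spare of group $g$ is evaluated. By Theorem~\ref{thm:fp} and a union bound over groups and sequences, Event 2 has probability at most $2\zeta m2^{dT}=1/50$.

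\emph{Event 3: some $(i,J_i)$ is accused.} Fix the workload and the tracing maps, which are independent of $J_1,\dots,J_n$. The accused set has at most $m$ elements and is a post-processing of the output. Replace record $i$ by $x_{i,J'_i}$ for an independent uniform $J'_i$. The output is then independent of $J_i$, so $(i,J_i)$ is accused with probability at most $m/N$. By privacy and a union bound over $i$, Event 3 has probability at most
\[
n\Big(e^\eps\frac mN+\frac1{10n}\Big)\le\frac15.
\]

The three probabilities sum to less than $2/3$. So there is an outcome in which the answers are accurate and none of the events occurs. In that outcome, Lemma~\ref{lem:decode} and Markov's inequality show that at most $m/4$ groups have an infeasible word. At most $3T\le m/4$ groups have an evaluated spare. Take a group $g$ of neither kind. Since Event 2 does not occur, $\mathrm{Trace}_g(W_g)\in K_g$. Then Event 3 occurs, which is a contradiction. Hence $T>m/12=\Omega(\ln k/\alpha^2)$.
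\end{proof}

\end{document}
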